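\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Strategyproof Maximum Matching under Dichotomous Agent Preferences: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matching of agents with dichotomous preferences to unit-capacity institutions that strictly rank all agents. The main result of Aziz, Islam and P\'apai (2025) is that their SAFE and Rank-Maximal mechanisms are individually rational, maximum size, fair, Pareto-efficient and strategyproof for both sides, non-bossy with respect to unmatched agents, and computable in polynomial time. We give a short proof of this result. A Rank-Maximal mechanism maximizes a lexicographic score that does not depend on the agents' reports, and all of its properties follow in half a page. The original proof also relies on the claim that the two mechanisms are equivalent, which we show to be false. We therefore prove the properties of SAFE separately, replacing the original case analysis of manipulations by an argument with a minimum vertex cover.
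\end{abstract}

\section{Introduction}

We consider markets in which each agent names the institutions she would accept and is indifferent among them, while each institution has one seat and a strict ranking of all agents. Daycare assignment and healthcare rationing are the standard examples. The designer would like to fill as many seats as possible, to respect the rankings, and to give nobody a reason to lie.

\citet{AIP25} state that these goals are compatible. They define two families of mechanisms, SAFE and Rank-Maximal, and their main result is that these mechanisms have the following properties:
\begin{enumerate}[nosep]
\item individual rationality, maximum size and non-wastefulness;
\item fairness;
\item Pareto-efficiency for the agents, for the institutions (among individually rational matchings), and for both together;
\item strategyproofness for the agents and for the institutions;
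\item non-bossiness with respect to unmatched agents;
\item polynomial running time.
\end{enumerate}

\medskip
The longest part of their proof concerns the agents' incentives under SAFE. It follows the ways in which adding or dropping acceptable institutions creates or destroys certain sets of institutions, called safe blocks. Non-bossiness, the running time, and efficiency and incentives for the institutions are argued for Rank-Maximal instead. The two halves are joined by a proposition asserting that the mechanisms are equivalent. This leads to the following question.

\begin{quote}
\emph{Can all these properties be proved without tracing how a misreport alters the run of an algorithm?}
\end{quote}

\paragraph{Contributions}
We show that they can. Theorem~\ref{thm:RM} gives the whole list for every Rank-Maximal mechanism. Its proof takes half a page and uses nothing beyond augmenting paths. This alone shows that the properties are compatible, and it does not depend on anything we say about safe blocks.

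The asserted equivalence \citep[Proposition~1]{AIP25} is false: the two mechanisms differ on a problem with three agents and four institutions (Example~\ref{ex:RM}). To obtain the main result in full, we prove in Theorem~\ref{thm:SAFE} that every SAFE mechanism has the whole list of properties too. Together the two theorems contain Theorems~1--7 of \citet{AIP25}, and we assume no result from that paper. Table~\ref{tab:proofs} compares the proofs.

\begin{table}[ht]
\centering
\small
\begin{tabular}{p{3.6cm}p{5cm}p{5cm}}
\toprule
& \citet{AIP25} & This paper\\
\midrule
Agent incentives, Rank-Maximal & deduced from SAFE through the equivalence & one score has one maximizer\\[3pt]
Agent incentives, SAFE & cases on the safe blocks created or destroyed & one vertex cover serves both profiles\\[3pt]
Non-bossiness & a separate argument, and the equivalence & the same argument as for agent incentives\\[3pt]
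Maximum size, SAFE & four lemmas and an induction with two cases & one count and one exchange\\
\bottomrule
\end{tabular}
\caption{Where the proofs differ.}\label{tab:proofs}
\end{table}

\section{Related Work}

\citet{AzBr21} introduced the Reverse Rejecting rule for healthcare rationing. It is fair and maximum size, and no agent gains by hiding an eligibility, but it is bossy. \citet{BEK23} obtain fair maximum matchings that admit no improving trade among institutions as maximum-weight matchings for rank-based weights. The score used below is in the same spirit.

The closest earlier argument is that of \citet[Proposition~3.1]{DuGh10}. They show that selecting a maximum matching by a fixed order on matchings is strategyproof for the agents, because after a profitable misreport both outcomes would be feasible at both profiles. Our proof of agent strategyproofness for Rank-Maximal is their argument. What we add is that Rank-Maximal has this form, and that the same score delivers non-bossiness and efficiency. SAFE does not have this form (Example~\ref{ex:order} in the appendix), and Lemma~\ref{lem:split} supplies the further step that it needs.

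That lemma splits the graph along a minimum vertex cover. Such splittings go back to \citet{Koni31} and \citet{DuMe58}, and \citet{BoMo04} use a decomposition of this kind for dichotomous preferences. For the running time of SAFE we recognize safe blocks as the circuits of the hypergraphic matroid of \citet{Lore75}.

Several steps keep ideas of \citet{AIP25}, whose proof is the only earlier one that we know. Our arguments for the size, the running time and the institutions' incentives under Rank-Maximal are essentially theirs. Observation~\ref{obs:block} and Lemma~\ref{lem:exchange} condense their Lemmas~3--6.

\section{Model with Dichotomous Agent Preferences}

A problem consists of the following.
\begin{itemize}[nosep]
\item A set $N$ of $n$ agents and a set $D$ of $m$ institutions, each with one seat.
\item For each agent $i$, a set $A_i\subseteq D$ of acceptable institutions. She is indifferent among them, prefers them to being unmatched, and prefers being unmatched to any other institution.
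\item For each institution $d$, a strict ranking $\succ_d$ of all of $N$. It prefers any agent to a vacancy.
\end{itemize}

\medskip
The \emph{acceptability graph} $G$ of a profile $(A,\succ)$ joins $i$ to $d$ when $d\in A_i$. We treat graphs and matchings as sets of edges. If $F$ is a graph or a matching and $S\subseteq D$, then $F_S$ is the set of its edges that have an end in $S$. We write $\mu(d)$ for the agent whom a matching $\mu$ assigns to $d$, and we say that $\mu$ \emph{fills} $S$ if it assigns an agent to every member of $S$.

Both mechanisms depend on a \emph{baseline permutation} $\pi=(d_1,\dots,d_m)$ of $D$, which is arbitrary but fixed. When applied to institutions, the words ``first'' and ``before'' refer to $\pi$.

We use three classical theorems on bipartite graphs, and the fact that a maximum matching can be found in polynomial time.
\begin{itemize}[nosep]
\item \citet{Berg57}: a matching that is not maximum has an augmenting path, so some larger matching covers every vertex that it covers.
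\item \citet{Hall35}: a set of institutions can be filled if and only if each of its subsets $S$ has at least $|S|$ neighbours.
\item \citet{Koni31}: the minimum size of a \emph{vertex cover}, a set of vertices meeting every edge, equals the maximum size of a matching.
\end{itemize}

\section{Axioms}\label{sec:axioms}

A matching is \emph{individually rational} if it is a matching in $G$, and \emph{maximum size} if no matching in $G$ is larger. It is \emph{non-wasteful} if no unmatched agent accepts a vacant institution. It is \emph{fair} if no unmatched agent accepts an institution that prefers her to its assigned agent.

A matching is \emph{$N$-efficient} if no matching Pareto-dominates it for the agents, and \emph{efficient} if none does so for the agents and institutions together. It is \emph{$D$-efficient} if no matching in $G$ Pareto-dominates it for the institutions.\footnote{The restriction to $G$ is implicit in \citet{AIP25}. Without it, the axiom would contradict individual rationality when there is one institution and one agent who does not accept it.}

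A \emph{mechanism} selects a matching at each profile, and it has one of the above properties if all its outcomes do. It is \emph{$N$-strategyproof} if no agent gains by reporting any other subset of $D$, and \emph{$D$-strategyproof} if no institution gains by reporting any other ranking of $N$. It is \emph{non-bossy} if an unmatched agent who changes her report and stays unmatched leaves the matching unchanged.

\subsection*{Reducing the List of Axioms}

The agents' incentives are captured by one condition on an individually rational mechanism.
\begin{itemize}
\item[$(\ast)$] Let agent $c$ be unmatched in the outcome $\mu$ at $G$. Suppose she changes her report, giving the graph $G'$ and the outcome $\mu'$. If $\mu'\subseteq G$, then $\mu'=\mu$.
\end{itemize}
Since $\mu$ has no edge at $c$, it is contained in $G'$. Under the hypothesis of $(\ast)$, therefore, \emph{both outcomes are matchings in both graphs}.

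\begin{observation}\label{obs:reduce}
An individually rational mechanism that is maximum size, $D$-efficient and $D$-strategyproof, and that satisfies $(\ast)$, satisfies all the axioms of this section.
\end{observation}

\begin{proof}
If fairness or non-wastefulness failed, giving the institution to the unmatched agent would contradict $D$-efficiency. A matching that hurts no agent lies in $G$ and keeps every matched agent matched, so by maximum size it helps no agent. This gives $N$-efficiency and, with $D$-efficiency, efficiency. Only an unmatched agent could gain from a misreport. Whether she obtains an acceptable institution or stays unmatched, the new outcome lies in $G$, so by $(\ast)$ it equals the old one. This gives $N$-strategyproofness and non-bossiness.
\end{proof}

\section{SAFE Mechanisms}

\subsection{Safe Blocks}

Let $H$ be a subgraph of $G$. An institution is \emph{active} if it has an edge in $H$, and $\Gamma(S)$ is the set of neighbours in $H$ of a set $S\subseteq D$. A \emph{safe block} is an inclusion-minimal nonempty set $B$ of active institutions with $|\Gamma(B)|=|B|$.

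\begin{observation}\label{obs:block}
Every nonempty set $S$ of active institutions with $|\Gamma(S)|\le|S|$ contains a safe block.
\end{observation}

\begin{proof}
Take a minimal nonempty $B\subseteq S$ with $|\Gamma(B)|\le|B|$. If the inequality were strict, then $B$ would have at least two members and we could drop one. So equality holds, and $B$ is a safe block.
\end{proof}

\subsection{Definition and an Example}

The SAFE mechanism of \citet{AIP25} starts with $H=G$ and repeats the following step until $H$ has no edges.
\begin{quote}
Choose the first institution $d$ that lies in a safe block of $H$; if there is no safe block, choose the first active institution $d$. Match $d$ to its favourite neighbour $i$ in $H$, and delete $d$ and $i$ from $H$.
\end{quote}

\begin{example}\label{ex:SAFE}
There are three agents and four institutions. Every institution has the ranking $1\succ2\succ3$, and the neighbours of the institutions are
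\[
d_1:\ 1,3\qquad d_2:\ 1,2\qquad d_3:\ 3\qquad d_4:\ 1,2.
\]
The sets $\{d_3\}$ and $\{d_2,d_4\}$ are safe blocks. There are no others, since every nonempty subset of $\{d_1,d_2\}$ or of $\{d_1,d_4\}$ has more neighbours than members. So $d_2$ is chosen and takes agent~1. Each remaining institution is now a safe block by itself. Hence $d_1$ takes agent~3, and then $d_4$ takes agent~2. The outcome is $\{(d_1,3),(d_2,1),(d_4,2)\}$.\hfill$\diamond$
\end{example}

\section{Rank-Maximal Mechanisms: A Different Family}

The Rank-Maximal mechanism of \citet{AIP25} has two stages.
\begin{enumerate}[nosep]
\item Start with $W=\emptyset$. For $k=1,\dots,m$, add $d_k$ to $W$ if some matching in $G$ fills $W\cup\{d_k\}$.
\item In baseline order, give each member of $W$ its favourite agent among those remaining neighbours whose removal still allows the rest of $W$ to be filled.
\end{enumerate}

\medskip
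For any matching $\mu$, put $x_k(\mu)=u_k(\mu)=0$ if $d_k$ is vacant. Otherwise put $x_k(\mu)=1$, and let $u_k(\mu)\ge1$ be the number of agents whom $d_k$ ranks weakly below $\mu(d_k)$. The \emph{score} of $\mu$ is the vector
\[
\bigl(x(\mu),u(\mu)\bigr)=\bigl(x_1(\mu),\dots,x_m(\mu),\,u_1(\mu),\dots,u_m(\mu)\bigr).
\]
Vectors are always compared lexicographically. The score does not depend on the agents' reports, and $u(\mu)$ determines $\mu$. Stage~1 maximizes $x_1,\dots,x_m$ in turn, and Stage~2 then maximizes $u_1,\dots,u_m$ in turn. So the definition can be restated as follows.

\begin{observation}\label{obs:score}
The Rank-Maximal outcome is the unique matching in $G$ with the highest score.
\end{observation}

\begin{example}[The mechanisms are not equivalent]\label{ex:RM}
In Example~\ref{ex:SAFE}, Stage~1 gives $W=\{d_1,d_2,d_3\}$. The only matching that fills $W$ is $\{(d_1,1),(d_2,2),(d_3,3)\}$. Thus Rank-Maximal fills $d_3$, whereas SAFE leaves it vacant.\hfill$\diamond$
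\end{example}

\section{Properties of the Two Mechanisms}

\subsection{Rank-Maximal}

\begin{theorem}\label{thm:RM}
For every baseline permutation, the Rank-Maximal mechanism is individually rational, maximum size, non-wasteful, fair, $N$-efficient, $D$-efficient, efficient, $N$-strategyproof, $D$-strategyproof and non-bossy, and it runs in polynomial time.
\end{theorem}

\begin{proof}
The outcome lies in $G$. We check the other conditions of Observation~\ref{obs:reduce}, using Observation~\ref{obs:score}, and then the running time.

\emph{Condition $(\ast)$.} Both $\mu$ and $\mu'$ lie in both graphs. Each therefore scores at least as high as the other, and $\mu=\mu'$.

\emph{Maximum size.} Augmenting the outcome would keep every filled institution filled and fill one more. This would raise the score.

\emph{$D$-efficiency.} A Pareto improvement for the institutions would lower no coordinate of the score and raise at least one.

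\emph{$D$-strategyproofness.} Neither $W$ nor the choices of the institutions before $d$ depend on $\succ_d$. So either $d$ is vacant whatever it reports, or it receives its reported favourite from a set that it cannot affect.

\emph{Running time.} The two stages test at most $m+mn$ times whether a set can be filled, and each test is one maximum matching computation.
\end{proof}

\subsection{SAFE}

We need two lemmas. Consider a step of SAFE that chooses $d$ in the current graph $H$. Its \emph{pool} $B$ is a safe block containing $d$ (fix any one) or, if $H$ has no safe block, the set of all active institutions. In both cases $d$ is the first member of $B$, and $B\setminus\{d\}$ contains no safe block.

\begin{lemma}\label{lem:exchange}
Suppose that a step with graph $H$ and pool $B$ matches $d$ to $i$. For every matching $\lambda$ in $H$ there is a matching $\lambda'$ in $H$ with $\lambda'(d)=i$ and $|\lambda'|\ge|\lambda|$. If $\lambda$ fills $B$, then $\lambda'$ can be taken to agree with $\lambda$ at every institution outside $B$.
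\end{lemma}

\begin{proof}
By Observation~\ref{obs:block}, each nonempty $S\subseteq B\setminus\{d\}$ has more than $|S|$ neighbours, hence at least $|S|$ other than $i$. By Hall's theorem, some matching $\beta$ in $H$ fills exactly $B$ and has $\beta(d)=i$. Obtain $\lambda'$ from $\lambda$ by removing the edges that meet $B\cup\Gamma(B)$ and adding $\beta$. At most $|B|$ edges are removed: if $B$ is a safe block then each of them meets $\Gamma(B)$, and otherwise each meets $B$. In particular, if $\lambda$ fills $B$, only its $|B|$ edges at $B$ are removed.
\end{proof}

Taking $\lambda$ to be maximum shows that each step lowers the maximum size of a matching in $H$ by exactly one. The run ends when that size is zero, so \emph{SAFE is maximum size}.

Now let $K$ be any minimum vertex cover of $G$, and put $X=D\setminus K$ and $Y=D\cap K$. All neighbours of $X$ lie in $K$. By K\H{o}nig's theorem, a maximum matching covers all of $K$ and has exactly one vertex of $K$ on each edge. Hence:
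\begin{itemize}
\item[$(\dagger)$] Every maximum matching assigns all agents in $K$ to members of $X$, and fills $Y$ with agents outside $K$.
\end{itemize}
In particular, if $\mu$ and $\nu$ are maximum matchings, then so is $\mu_X\cup\nu_Y$.

\begin{lemma}\label{lem:split}
Let $\mu$ be the SAFE outcome at $G$. Then
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\mu_X$ is the SAFE outcome at $G_X$;
\item $u(\mu_Y)\ge u(\nu_Y)$ for every maximum matching $\nu$ in $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply $(\dagger)$ to $\mu$, noting that partners in $\mu$ leave $H$ together. Two facts hold at every step.

First, \emph{every safe block $B$ lies within $X$ or within $Y$.} The partners of $B\cap Y$ are in $\Gamma(B)$ but not in $K$, hence not in $\Gamma(B\cap X)$. So
\[
|\Gamma(B\cap X)|\le|B|-|B\cap Y|=|B\cap X|.
\]
By Observation~\ref{obs:block} and the minimality of $B$, the set $B\cap X$ is empty or equals $B$.

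Second, \emph{if the set $S$ of active members of $X$ is nonempty, then it contains a safe block.} Each agent in $\Gamma(S)$ is in $K$, so her partner is in $S$. Thus $|\Gamma(S)|\le|S|$, and Observation~\ref{obs:block} applies.

(a) By these facts, whenever the chosen institution is in $X$, it is the first institution that lies in a safe block of $H_X$. A step that chooses a member of $Y$ removes an agent outside $K$ and leaves $H_X$ unchanged. So the steps that choose members of $X$ form the run of SAFE on $G_X$.

(b) Take a maximum matching $\nu$ with the highest $u(\nu_Y)$. Replacing it by $\mu_X\cup\nu_Y$, we may assume that $\nu_X=\mu_X$. Suppose that $\mu\ne\nu$, and consider the earliest step that forms a pair $(d,i)\notin\nu$. Then $d\in Y$, and by the two facts the pool $B$ lies within $Y$. The pairs of $\nu$ not yet formed are thus a matching in $H$ that fills $B$. Applying Lemma~\ref{lem:exchange} to them and restoring the pairs already formed, we get a maximum matching $\nu'$ in $G$ with $\nu'(d)=i$. It agrees with $\nu$ outside $B$, and so at every institution before $d$. Since $d$ took $i$ while $\nu(d)$ was available, $i\succ_d\nu(d)$. Hence $u(\nu'_Y)>u(\nu_Y)$, a contradiction.
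\end{proof}

\begin{theorem}\label{thm:SAFE}
For every baseline permutation, the SAFE mechanism has all the properties listed in Theorem~\ref{thm:RM}.
\end{theorem}

\begin{proof}
We have seen that the outcome $\mu$ is a maximum matching in $G$. Again we use Observation~\ref{obs:reduce}.

\emph{Condition $(\ast)$.} Both $\mu$ and $\mu'$ lie in both graphs, so they have the same size and are maximum in both. A matching in $G\cup G'$ has at most one edge at $c$, so it lies in $G$ or in $G'$. By K\H{o}nig's theorem, $G\cup G'$ therefore has a vertex cover $K$ of size $|\mu|$, and this is a minimum vertex cover of both $G$ and $G'$. As $c$ is unmatched in $\mu$, she is not in $K$. She thus has no edge to $X$ in either graph, and $G_X=G'_X$. Lemma~\ref{lem:split}(a) gives $\mu_X=\mu'_X$. Lemma~\ref{lem:split}(b), applied in each graph, gives $u(\mu_Y)=u(\mu'_Y)$, and so $\mu_Y=\mu'_Y$.

\emph{$D$-efficiency.} Let $\nu$ be a matching in $G$ that hurts no institution. If $\nu$ contains the pairs formed prior to the step that chooses $d$, then $\nu(d)$ is available at that step and is at least as good as $d$'s favourite, so $\nu(d)=\mu(d)$. By induction $\mu\subseteq\nu$, and by maximum size $\nu=\mu$.

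\emph{$D$-strategyproofness.} The run does not consult $\succ_d$ until it chooses $d$, and then $d$ receives its reported favourite among its remaining neighbours.

\emph{Running time.} There are at most $m$ steps, and Lemma~\ref{lem:time} in the appendix shows how to test in polynomial time whether an institution lies in a safe block.
\end{proof}

\begin{remark}\label{rem:same}
Part of the asserted equivalence survives. Let $\rho$ and $\mu$ be the Rank-Maximal and SAFE outcomes at the same profile and baseline permutation. The matching $\rho_X\cup\mu_Y$ fills the same institutions as $\rho$, and by Lemma~\ref{lem:split}(b) it scores at least as high. Hence $\rho_Y=\mu_Y$. By $(\dagger)$, the two mechanisms always match the same set of agents. If all institutions can be filled at once, we may take $K=D$, and the outcomes coincide.
\end{remark}

\section{Conclusion}

The SAFE and Rank-Maximal mechanisms are different, but in the unit-capacity model each satisfies all the axioms of Section~\ref{sec:axioms} and runs in polynomial time. The agents' incentives have the same source in both. A profitable or bossy misreport would produce two distinct outcomes, each feasible at both profiles. Rank-Maximal excludes this because it maximizes a fixed score. SAFE excludes it because it maximizes a fixed score on one part of the market, and the misreporting agent has no edge to the other part.

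\begin{thebibliography}{99}

\bibitem[Aziz and Brandl(2021)]{AzBr21}
H.~Aziz and F.~Brandl. Efficient, fair, and incentive-compatible healthcare rationing. arXiv:2102.04384, 2021.

\bibitem[Aziz et~al.(2025)]{AIP25}
H.~Aziz, Md.~S. Islam, and S.~P\'apai. Strategyproof maximum matching under dichotomous agent preferences. arXiv:2502.09962, February 2025.

\bibitem[Banerjee et~al.(2023)]{BEK23}
S.~Banerjee, M.~Eichhorn, and D.~Kempe. Allocating with priorities and quotas: algorithms, complexity, and dynamics. arXiv:2204.13019, version of May 2023.

\bibitem[Berge(1957)]{Berg57}
C.~Berge. Two theorems in graph theory. \emph{Proceedings of the National Academy of Sciences}, 43:842--844, 1957.

\bibitem[Bogomolnaia and Moulin(2004)]{BoMo04}
A.~Bogomolnaia and H.~Moulin. Random matching under dichotomous preferences. \emph{Econometrica}, 72:257--279, 2004.

\bibitem[Dughmi and Ghosh(2010)]{DuGh10}
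S.~Dughmi and A.~Ghosh. Truthful assignment without money. arXiv:1001.0436, 2010.

\bibitem[Dulmage and Mendelsohn(1958)]{DuMe58}
A.~L. Dulmage and N.~S. Mendelsohn. Coverings of bipartite graphs. \emph{Canadian Journal of Mathematics}, 10:517--534, 1958.

\bibitem[Hall(1935)]{Hall35}
P.~Hall. On representatives of subsets. \emph{Journal of the London Mathematical Society}, 10:26--30, 1935.

\bibitem[K\H{o}nig(1931)]{Koni31}
D.~K\H{o}nig. Gr\'afok \'es m\'atrixok. \emph{Matematikai \'es Fizikai Lapok}, 38:116--119, 1931.

\bibitem[Lorea(1975)]{Lore75}
M.~Lorea. Hypergraphes et matro\"{\i}des. \emph{Cahiers du Centre d'\'Etudes de Recherche Op\'erationnelle}, 17:289--291, 1975.

\bibitem[Schrijver(2003)]{Schr03}
A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\end{thebibliography}

\section*{Appendix}

\subsection*{Finding Safe Blocks}

The following lemma is used only for the running time of SAFE. We recall two basic facts about matroids \citep[Chapter~39]{Schr03}. Consider a family of nonempty subsets of a finite set, none containing another. It is the family of circuits of a matroid if, for all distinct members $B,B'$ and all $e\in B\cap B'$, the set $(B\cup B')\setminus\{e\}$ contains a member. In a matroid, an element lies in a circuit if and only if deleting it does not lower the rank, which is the common size of the maximal circuit-free sets.

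\begin{lemma}\label{lem:time}
One can decide in polynomial time whether a given institution lies in a safe block of $H$.
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be distinct safe blocks with a common member $e$. Their intersection is a nonempty proper subset of $B$, so $|\Gamma(B\cap B')|>|B\cap B'|$ by Observation~\ref{obs:block}. Hence
\[
|\Gamma(B\cup B')|\le|B|+|B'|-|\Gamma(B\cap B')|\le|B\cup B'|-1,
\]
and $(B\cup B')\setminus\{e\}$ contains a safe block by the same observation. The safe blocks are thus the circuits of a matroid on the active institutions.

By Observation~\ref{obs:block} and Hall's theorem, a set of active institutions contains no safe block if and only if, for each agent $j$, it can be filled without using $j$. This takes $n$ maximum matching computations to test. We can therefore build maximal circuit-free sets greedily, once in the whole matroid and once after deleting the given institution, and compare their sizes.
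\end{proof}

\begin{example}[SAFE maximizes no fixed order on matchings]\label{ex:order}
In Example~\ref{ex:SAFE}, let agent~1 drop $d_4$ from her report. The safe blocks become $\{d_3\}$ and $\{d_4\}$. SAFE now matches $d_3$ to~3, then $d_1$ to~1, and then $d_2$ to~2. This outcome differs from the one in Example~\ref{ex:SAFE}, although both are maximum matchings at both profiles. There is no conflict with $(\ast)$, because agent~1 is matched.\hfill$\diamond$
\end{example}

\end{document}
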